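# Regularization of nearly symmetric ill-posed problems with few products with the transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated Arnoldi-Tikhonov method solves a linear ill-posed problem without the transpose of the operator $T$. Methods based on Golub-Kahan bidiagonalization apply the transpose in every step, and they are observed to be more accurate when $T$ is far from symmetric. We ask how much asymmetry the Arnoldi approach tolerates, and how many products with the transpose are needed beyond that point.

Assume that $\|T\|\le1$, that $\|T-T^*\|\le\varepsilon$, and that the solution satisfies a source condition of order $\nu$. For $0<\nu\le3/2$ and sufficiently large dimension, we determine the smallest worst-case error of any deterministic or randomized method that evaluates $\ell$ products, at most $m$ of them with $T^*$. The constants depend only on $\nu$. For $\nu=1$, the asymmetry contributes the term $\varepsilon^{2-2^{-m}}$ while $m\le\log_2\log(e/\varepsilon)$, and its contribution decays only algebraically afterwards. For $\nu>3/2$, our upper and lower bounds agree up to a constant factor in $m$. For $m=0$ and every $\nu>0$, the optimal order is attained by the iterated Arnoldi-Tikhonov method with at least $\nu$ iterations and a safeguarded parameter choice.

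## 1 Introduction

Let $T$ be a bounded linear operator on a real separable Hilbert space $\mathcal X$. We wish to approximate the solution $x^\dagger$ of minimal norm of a consistent equation
$$Tx=y$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. The operators of interest have no bounded inverse, or are large ill-conditioned matrices obtained by discretization. Regularization is therefore required. When $x^\dagger$ lies in the range of $(T^*T)^\nu$, the best error that can be guaranteed in general is of order $\delta^{2\nu/(2\nu+1)}$; see [8]. We call $T^*$ the transpose also in infinite dimensions.

Large problems are usually projected onto a Krylov subspace. Golub-Kahan bidiagonalization applies both $T$ and $T^*$ in each step. The associated least-squares iteration, stopped by the discrepancy principle, attains the optimal order for every $T$ within $O(\delta^{-1/(2\nu+1)})$ steps [8, Chapter 7]. The Arnoldi process applies only $T$, which matters when products with $T^*$ are expensive. The Arnoldi-Tikhonov method and its iterated version (iAT) are analyzed in [15, 1], with error bounds that contain the distance between $T$ and its Arnoldi approximation.

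Bianchi, Donatelli, Furchì, and Reichel [2] develop the iterated Golub-Kahan-Tikhonov method and compare it with the iAT method. They point out that it is the more accurate of the two when $T$ is far from symmetric; see also [7]. This raises two questions. How large may $\|T-T^*\|$ be before the Arnoldi approach loses accuracy? Past that threshold, must the transpose be applied in every step, or do a few products suffice?

The extreme situations are understood. For symmetric operators, or with unrestricted access to $T^*$, optimal bounds in terms of the number of products go back to Nemirovsky [14]. Without the transpose, solving a general linear system of order $n$ requires about $n$ products, even with randomization [6]. Further comparisons of methods with and without the transpose appear in [4, 10], and [10] asks for impossibility results for regularized problems. In [3], the transpose-free recovery of a low-rank matrix is related to a measure of near-symmetry. We know of no earlier result that describes how the regularization error depends jointly on the asymmetry and on the number of products with $T^*$.

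The present paper determines this dependence. Let $\|T\|\le1$ and $\|T-T^*\|\le\varepsilon\le1$. For $\nu\le3/2$ and large dimension, the minimal worst-case error with $\ell$ products, at most $m$ of them with $T^*$, is of exact order
$$\delta^{\frac{2\nu}{2\nu+1}}+\ell^{-2\nu}+\omega_m^{2\nu},$$
with $\omega_m$ given by (1) below. For $\nu\le1/2$ one has $\omega_m=\varepsilon/(m+1)$, so a fixed number of products with $T^*$ changes only the constant. For $1/2<\nu\le3/2$, the last term equals $\varepsilon$ when $m=0$. Each product with $T^*$ then closes the fraction $1/(2\nu)$ of the gap between the current exponent of $\varepsilon$ and $2\nu$. After a number of products of order $\log\log(1/\varepsilon)$, algebraic decay takes over. For $\nu>3/2$, we obtain the same description up to a constant factor in $m$.

Section 2 defines the problem class and provides two polynomial approximation lemmas. Section 3 analyzes the iAT method, and Section 4 describes a method that uses the transpose sparingly. Lower bounds and the main theorem are given in Section 5. Sections 6 and 7 contain examples and concluding remarks. The longer proofs are collected in an appendix.

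## 2 Preliminaries

We write $s=2\nu$ and $|T|=(T^*T)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\nu$ unless stated otherwise.

### 2.1 The problem class and the minimal error

**Assumptions 1.** Let $\nu>0$, $0<\varepsilon\le1$, and $0\le\delta\le1$. The triple $(T,x^\dagger,y^\delta)$ satisfies
$$\|T\|\le1,\qquad\|T-T^*\|\le\varepsilon,\qquad x^\dagger=|T|^sw\ \text{ with }\|w\|\le1,\qquad\|y^\delta-Tx^\dagger\|\le\delta .$$

Other bounds on $\|T\|$ and $\|w\|$ reduce to these by scaling. No definiteness of $T$ is assumed.

Let $\ell\ge1$ and $0\le m\le\ell$ be integers. An *$(\ell,m)$-method* receives $y^\delta$, $\delta$, $\varepsilon$, and $\nu$. It evaluates at most $\ell$ products of $T$ or $T^*$ with vectors of its choice, at most $m$ of them with $T^*$, and returns a vector $\hat x$. Every choice may depend measurably on earlier results and on random numbers. All other operations are free, and arithmetic is exact. The *minimal error* is
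$$E_{\ell,m}=\inf\,\sup\,\mathbb E\|x^\dagger-\hat x\|,$$
where the infimum is over all $(\ell,m)$-methods and the supremum is over all triples satisfying Assumptions 1.

If $s\le1$, set $\theta=m_\varepsilon=0$. If $s>1$, set
$$\theta=1-\frac1s,\qquad m_\varepsilon=\frac{\log\log(e/\varepsilon)}{\log(1/\theta)} .$$
In both cases define
$$\omega_m=\frac{\varepsilon^{1-\theta^{m+1}}}{1+\max\{0,m-m_\varepsilon\}},\qquad K=\max\{1,\lceil\nu-\tfrac12\rceil\}. \tag{1}$$
Then $\omega_0^s=\varepsilon^{\min\{s,1\}}$ and $s\le2K+1$. Moreover, $K=1$ precisely when $\nu\le3/2$.

### 2.2 Polynomial approximation

For any operator $M$ and vectors $u,v$, expansion of the squares gives
$$\|v-Mu\|^2=\|v\|^2-2\operatorname{Re}\langle Mu,u\rangle-\|v-u\|^2+\|v-u-Mu\|^2. \tag{2}$$
This identity underlies the extragradient method [12]. We use averages of its residual polynomials,
$$\rho_k(z)=\frac1k\sum_{j=0}^{k-1}q(z)^j,\qquad q(z)=1-z+z^2,\qquad\varphi_k(z)=\frac{1-\rho_k(z)}z .$$

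**Lemma 1.** *Let $M$ act on a real or complex Hilbert space. Assume that $\|M\|\le1/2$ and that $\operatorname{Re}\langle Mv,v\rangle\ge-\kappa\|v\|^2$ for all $v$, where $\kappa\ge0$. Then*
$$\|\rho_k(M)\|\le e^{3k\kappa},\qquad\|M\rho_k(M)\|\le4e^{3k\kappa}/k,\qquad\|\varphi_k(M)\|\le ke^{3k\kappa}.$$

*Proof.* Take $u=v-Mv$ in (2). The last two terms add up to $\|M^2v\|^2-\|Mv\|^2\le0$. Hence $\|q(M)\|^2\le1+9\kappa/2\le e^{6\kappa}$, which gives the first bound. The others follow from $\|(I-M)^{-1}\|\le2$ and
$$z(1-z)\rho_k=\frac{1-q^k}k,\qquad\varphi_k=\frac{1-z}k\sum_{j<k}\sum_{n<j}q^n.\qquad\square$$

**Lemma 2.** *Let $\|F\|\le\Lambda$ and $\langle Fv,v\rangle\ge\mu\|v\|^2$ for all $v$, where $\mu>0$, and let $0<\gamma<1$. There is a polynomial $Y$ in $F$ of degree at most $16\Lambda/(\gamma\mu)$, with coefficients depending only on $\Lambda,\mu,\gamma$, such that*
$$\|F(I-YF)\|\le\gamma\mu,\qquad\|I-YF\|\le\gamma .$$

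*Proof.* Apply Lemma 1 with $M=F/(2\Lambda)$, $\kappa=0$, and $k=\lceil8\Lambda/(\gamma\mu)\rceil$. Set $Y=\varphi_k(M)/(2\Lambda)$, so that $I-YF=\rho_k(M)$. This gives the first bound. The second follows because $\|F^{-1}\|\le1/\mu$. $\square$

## 3 The iterated Arnoldi-Tikhonov method

Let $P$ be the orthogonal projector onto
$$\mathcal K_\ell=\operatorname{span}\{y^\delta,Ty^\delta,\dots,T^{\ell-1}y^\delta\}.$$
At most $\ell$ Arnoldi steps yield the operator $B=TP$ in factored form, so $B^*$ can be applied without access to $T^*$. The iAT method with $i\ge1$ iterations [1] computes
$$x_\alpha=\sum_{k=1}^i\alpha^{k-1}(B^*B+\alpha I)^{-k}B^*y^\delta .$$
Let $R$ be the orthogonal projector onto the range of $B$, and define
$$D(\alpha)=\|\alpha^{i+1/2}(BB^*+\alpha I)^{-i-1/2}Ry^\delta\| .$$

The alternative parameter choice of [2, Section 6 and Appendix A.1] solves $D(\alpha)^2=\tau\delta^2$. It is a projected form of the rule of Raus [16] and Gfrerer [9], and it is justified in [2] under the hypothesis $RTx^\dagger=Bx^\dagger$. We do not use this hypothesis. Instead, we safeguard the rule with a lower bound:
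$$\hat\alpha=\inf\{\alpha\ge(\varepsilon+1/\ell)^2:\ D(\alpha)^2\ge\tau\delta^2\}. \tag{3}$$
If the set is empty, then $\hat\alpha=\infty$ and $x_{\hat\alpha}=0$. The rule does not involve $\nu$.

**Proposition 3.** *Let Assumptions 1 hold with $\nu\le i$, and let $\tau>1$. Then*
$$\|x^\dagger-x_{\hat\alpha}\|\le C\left(\delta^{\frac s{s+1}}+\ell^{-s}+\varepsilon^{\min\{s,1\}}\right),$$
*where $C$ depends only on $\nu$, $i$, and $\tau$.*

The proof is given in Appendix A.1. Example 1 shows that the error can be arbitrarily large without the safeguard.

## 4 A method with few products with the transpose

### 4.1 Definition of the method

The method follows the Tikhonov solutions along a geometric sequence of parameters. For $j\in\mathbb Z$, let
$$\eta_j=2^{-j},\qquad\alpha_j=\eta_j^2,\qquad\xi_j=(TT^*+\alpha_jI)^{-1}y^\delta,\qquad x_j=T^*\xi_j .$$
Introduce $N=T^*-T$, $z_j=(x_j,\eta_j\xi_j)$, $b=(0,y^\delta)$, and
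$$M_j=\begin{bmatrix}\eta_jI&-T^*\\T&\eta_jI\end{bmatrix},\qquad\tilde M_j=\begin{bmatrix}\eta_jI&-T\\T&\eta_jI\end{bmatrix}.$$
Then
$$M_jz_j=b,\qquad\tilde M_jz_j=(\eta_jN\xi_j,\,y^\delta),\qquad\langle M_jz,z\rangle=\eta_j\|z\|^2,\qquad\|M_j-\tilde M_j\|\le\varepsilon. \tag{4}$$

In the second equation, the transpose enters only through $N\xi_j$. When $\eta_j$ is large compared with $\varepsilon$, an old value of this vector remains accurate enough over many levels $j$. This is the source of the savings.

At the remaining levels, we solve the first equation by a hybrid proximal extragradient iteration [17] built on $\tilde M_j$. The use of a cheap nearby operator in such an iteration is known as extragradient sliding [13].

We pass between levels by extrapolation, a standard device for Tikhonov regularization [11]. For a sequence $(f_n)$, let $\mathcal I_{k,q}[f](\alpha)$ be the value at $\alpha$ of the polynomial of degree less than $q$ that equals $f_n$ at $\alpha_n$ for $k-q<n\le k$. Below, $C_0\ge2$ is the constant of Lemma A.1, which depends only on $\nu$.

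**Algorithm 1.**

*Input:* $y^\delta,\delta,\varepsilon,\nu,\ell,m$. *Output:* $\hat x$.

1. Set $\hat x_j=\hat\xi_j=0$ for $j\le0$. Set $k=0$ and $\lambda=2^{s+1}C_0\varepsilon$.
2. For $j=1,2,\dots$, as long as $\delta\le\eta_j^{s+1}$ and level $j$ can be completed within the budgets $\ell$ and $m$:
   - **(a)** Set $z=\big(\mathcal I_{j-1,K+1}[\hat x](\alpha_j),\ \eta_j\mathcal I_{j-1,K}[\hat\xi](\alpha_j)\big)$.
   - **(b)** If $\eta_j\ge\lambda$ and $\eta_j^s<\lambda\eta_k^{s-1}$, then *refresh*: set $k=j-1$, and compute and store $N\hat\xi_n$ for $k-K<n\le k$.
   - **(c)** If $\eta_j\ge\lambda$, take $Y$ from Lemma 2 with $F=\tilde M_j$, $\Lambda=3$, $\mu=\eta_j/2$, $\gamma=1/(C_0+1)$, and set
   $$\tilde b=\big(\eta_j\mathcal I_{k,K}[N\hat\xi](\alpha_j),\ y^\delta\big),\qquad z\leftarrow z+Y(\tilde b-\tilde M_jz).$$
   - **(d)** If $\eta_j<\lambda$, set $h=1/(4\varepsilon+4\eta_j)$. Take $Y$ from Lemma 2 with $F=I+h\tilde M_j$, $\Lambda=1+3h$, $\mu=3/4$, $\gamma=1/8$, and repeat $\lceil2\log(C_0)/(h\eta_j)\rceil$ times
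   $$z'=z+hY(b-M_jz),\qquad z\leftarrow z+h(b-M_jz').$$
   - **(e)** Set $\hat z_j=(\hat x_j,\eta_j\hat\xi_j)=z$.
3. Return $\hat x=\mathcal I_{j,K+1}[\hat x](0)$, where $j$ is the last completed level, or $j=0$ if there is none.

Only steps (b) and (d) use the transpose. The cost of each level is independent of $T$ and $y^\delta$, so the test in step 2 can be made in advance.

### 4.2 Convergence result

**Proposition 4.** *Under Assumptions 1, Algorithm 1 is a deterministic $(\ell,m)$-method with*
$$\|x^\dagger-\hat x\|\le C\left(\delta^{\frac s{s+1}}+\ell^{-s}+\omega_{\lfloor m/K\rfloor}^s\right).$$

The proof is given in Appendix A.2.

**Remark 1.** Near-symmetry serves here only to provide a substitute for $T^*$. Suppose instead that $T$ maps into another Hilbert space and that an operator $S$ with $\|S-T^*\|\le\varepsilon$ is available, such as an unmatched backprojector in tomography. Replace the block $-T$ of $\tilde M_j$ by $-S$, and set $N=T^*-S$. Then (4) still holds. Proposition 4 holds with the same proof, where products with $S$ are counted like products with $T$.

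## 5 Lower bounds and optimality

**Proposition 5.** *If $\dim\mathcal X\ge8(\ell+1)^3$, then for every $\nu>0$,*
$$E_{\ell,m}\ge c\left(\delta^{\frac s{s+1}}+\ell^{-s}+\omega_m^s\right).$$

The first two terms are classical for deterministic methods [8, 14]. For the third, we apply Golub-Kahan bidiagonalization to a graded diagonal matrix and use the resulting upper bidiagonal matrix as the operator. Its superdiagonal is of order $\varepsilon$, and the data vector is a multiple of the first coordinate vector. Products with this matrix never reach a new coordinate, while each product with its transpose reaches only one. The details are in Appendices A.3 and A.4.

**Theorem 6.** *Let $\nu>0$, $0<\varepsilon\le1$, $0\le\delta\le1$, $\ell\ge1$, $0\le m\le\ell$, and $\dim\mathcal X\ge8(\ell+1)^3$. With constants depending only on $\nu$,*
$$c\left(\delta^{\frac{2\nu}{2\nu+1}}+\ell^{-2\nu}+\omega_m^{2\nu}\right)\le E_{\ell,m}\le C\left(\delta^{\frac{2\nu}{2\nu+1}}+\ell^{-2\nu}+\omega_{\lfloor m/K\rfloor}^{2\nu}\right).$$
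*The two bounds have the same order if $\nu\le3/2$, if $m=0$, or if $m\ge2K(m_\varepsilon+1)$. For $m=0$, this order is attained by the iAT method with rule (3) and any fixed $i\ge\nu$ and $\tau>1$.*

*Proof.* Combine Propositions 3, 4, and 5. If $\nu\le3/2$ or $m=0$, then $\lfloor m/K\rfloor=m$. If $m\ge2K(m_\varepsilon+1)$, then $n=\lfloor m/K\rfloor\ge2m_\varepsilon$. Hence $\omega_n\le e\varepsilon/(1+n/2)\le C\varepsilon/(1+m)\le C\omega_m$. $\square$

We can now answer the two questions of the introduction.

**Corollary 7.** *Let $\dim\mathcal X=\infty$ and $\varepsilon=\delta^{a/(2\nu+1)}$ with $a>0$ fixed. Let $m$ and $\ell$ depend on $\delta$, with $\ell\ge\max\{m,\delta^{-1/(2\nu+1)}\}$. Call $m$ sufficient if $E_{\ell,m}=O(\delta^{2\nu/(2\nu+1)})$ as $\delta\to0$.*

1. *The choice $m=0$ is sufficient if and only if $a\ge\max\{1,2\nu\}$.*
2. *If $1<a<2\nu\le3$, a constant $m$ is sufficient if and only if $\theta^{m+1}\le1-1/a$.*
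3. *If $1=a<2\nu\le3$, then $m$ is sufficient if and only if $m\ge\log\log(1/\delta)/\log(1/\theta)-O(1)$.*
4. *If $a<1$, then $m$ is sufficient if and only if $\liminf_{\delta\to0}m\,\delta^{(1-a)/(2\nu+1)}>0$.*

*Proof.* In the first three cases, Theorem 6 shows that sufficiency is equivalent to $\omega_m=O(\varepsilon^{1/a})$. The first two claims follow by comparing exponents in (1). In the third case, the condition says that $\theta^m\log(1/\varepsilon)$ is bounded.

In the fourth case, necessity follows from $\omega_m\ge\varepsilon/(m+1)$. Conversely, the stated growth implies $m\ge2K(m_\varepsilon+1)$ for small $\delta$, and then $\omega_{\lfloor m/K\rfloor}\le C\varepsilon/(m+1)$. $\square$

## 6 Examples

Both examples are analytic.

**Example 1.** Let $\gamma>0$ and $\sigma^2=\gamma^2+\varepsilon^2\le1$, and take
$$T=\begin{bmatrix}\gamma&\varepsilon\\0&0\end{bmatrix},\qquad x^\dagger=\sigma^{s-1}\begin{bmatrix}\gamma\\\varepsilon\end{bmatrix},\qquad y^\delta=Tx^\dagger=\begin{bmatrix}\sigma^{s+1}\\0\end{bmatrix}.$$
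Assumptions 1 hold, and every $\mathcal K_\ell$ is the first coordinate axis. The iAT error is therefore at least $\varepsilon\sigma^{s-1}$ for every parameter choice. This equals $\varepsilon$ when $\sigma=1$ and tends to $\varepsilon^s$ as $\gamma\to0$.

Suppose that $0<\sqrt\tau\,\delta<\varepsilon^{s+1}$, and let $\alpha$ solve $D(\alpha)^2=\tau\delta^2$ without the safeguard. Then
$$\|x_\alpha\|=\frac{\sigma^{s+1}}\gamma\left(1-\big(\tau\delta^2\sigma^{-2s-2}\big)^{\frac i{2i+1}}\right)\longrightarrow\infty\qquad\text{as }\gamma\to0 .$$

**Example 2.** Let $\nu=1$, so that $\theta=1/2$ and $m_\varepsilon=\log_2\log(e/\varepsilon)$. For $\ell\ge\delta^{-1/3}$, Theorem 6 gives the following orders.

| Products with $T^*$ | Error caused by asymmetry | Largest $\varepsilon$ allowing error $O(\delta^{2/3})$ |
|---|---|---|
| $0$ | $\varepsilon$ | $\delta^{2/3}$ |
| $1$ | $\varepsilon^{3/2}$ | $\delta^{4/9}$ |
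| $2$ | $\varepsilon^{7/4}$ | $\delta^{8/21}$ |
| $3$ | $\varepsilon^{15/8}$ | $\delta^{16/45}$ |
| $\lceil m_\varepsilon\rceil$ | $\varepsilon^2$ | $\delta^{1/3}$ |

For instance, if $\varepsilon=\delta^{1/2}$, then no transpose-free method has worst-case error of smaller order than $\delta^{1/2}$. A single product with $T^*$ restores the order $\delta^{2/3}$. A method that applies $T^*$ in every step needs of order $\delta^{-1/3}$ such products for the same guarantee.

## 7 Conclusion

For $\nu\le3/2$, we have determined the order of the minimal worst-case error in terms of the noise level, the asymmetry, and the numbers of products with $T$ and $T^*$. The safeguarded iAT method is optimal in order among transpose-free methods for every $\nu\le i$. For $\nu>3/2$ and $0<m<2K(m_\varepsilon+1)$, our bounds differ by the factor $K$ in $m$, and the exact order remains open. Algorithm 1 requires knowledge of $\nu$, and we have neither optimized its constants nor tested it numerically.

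## A Appendix

### A.1 Proof of Proposition 3

Until the number $L$ is fixed below, constants depend only on $\nu$ and $i$. For $\eta\ge\varepsilon$, put
$$\Phi(\eta)=\eta^s+\varepsilon,\qquad\mathcal E=\Phi(\eta)+\delta/\eta .$$

*A residual polynomial.* Let $k=\max\{1,\lfloor1/\eta\rfloor\}$ and $\iota=\sqrt{-1}$. Define the real polynomials
$$r(z)=\big[\rho_k(\iota z/2)\rho_k(-\iota z/2)\big]^{i+1},\qquad p(z)=\frac{1-r(z)}z .$$
Then $\deg r\le4(i+1)/\eta$. Lemma 1 applies to $\pm\iota T/2$ on the complexification of $\mathcal X$, with $\kappa=\varepsilon/4$. Applying it factor by factor, and writing $r=r(T)$ and $p=p(T)$, we obtain
$$\|r\|\le1+C\varepsilon/\eta,\qquad\|T^jr\|\le C\eta^j\quad(0\le j\le2i+1),\qquad\|p\|\le C/\eta. \tag{A.1}$$
For $\eta>1$ these bounds are trivial, since then $r=I$ and $p=0$. Note that $\|Tp\|=\|I-r\|\le C$.

*A decomposition of the solution.* Let $w_+$ be the spectral component of $w$ on which $|T|>\eta$. Put
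$$x_-=|T|^s(w-w_+),\qquad d_i=|T|^{s-2i}w_+,\qquad g=T(T^*T)^{i-1}d_i .$$
Then $x^\dagger=x_-+(T^*T)^id_i=x_-+T^*g$, and
$$\|x_-\|\le\eta^s,\qquad\eta^{2i}\|d_i\|\le\eta^s,\qquad\varepsilon\|g\|\le\varepsilon\max\{1,\eta^{s-1}\}\le\Phi(\eta).$$
We use the telescoping identity
$$(T^*T)^i=T^{2i}+\sum_{j=0}^{i-1}T^{2j}(T^*-T)T(T^*T)^{i-j-1}$$
and the bound $\|T(T^*T)^{i-j-1}d_i\|\le\eta^{-2j}\|g\|$. With $x_-$ absorbed into $d_0$, they give
$$x^\dagger=\sum_{j=0}^iT^{2j}d_j,\qquad\eta^{2j}\|d_j\|\le2\Phi(\eta).$$
It follows from (A.1) that
$$\|rx^\dagger\|+\eta^{-1}\|Trx^\dagger\|+\eta^{2i}\|p^{2i}x^\dagger\|+\varepsilon\|px^\dagger\|\le C\Phi(\eta). \tag{A.2}$$
For the last term we used $x^\dagger=x_-+T^*g$ and $\|pT^*\|\le\|pT\|+\varepsilon\|p\|\le C$.

*Comparison vectors.* Let $\eta\ge L_0(\varepsilon+1/\ell)$, where $L_0=4(i+1)(2i+1)$. Set $\tilde x=py^\delta$ and $\zeta=p^{2i+1}y^\delta$. By the degree bound, $\tilde x$ and $\zeta,T\zeta,\dots,T^{2i}\zeta$ belong to $\mathcal K_\ell$. Split $y^\delta$ into $Tx^\dagger$ and the noise, and use $Tp=I-r$. Then (A.1) and (A.2) yield, for $0\le j<i$,
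$$\begin{aligned}&\|x^\dagger-\tilde x\|+\|x^\dagger-T^{2i}\zeta\|+\eta^{2i}\|\zeta\|+\varepsilon\eta^{2j}\|T^{2i-2j-1}\zeta\|\le C\mathcal E,\\&\|y^\delta-B\tilde x\|=\|ry^\delta\|\le C\eta\Phi(\eta)+(1+C\varepsilon/\eta)\delta .\end{aligned} \tag{A.3}$$

Let $A=B^*B$ and $S_\alpha=\alpha^i(A+\alpha I)^{-i}$. Whenever $v$ and $T^2v$ lie in $\mathcal K_\ell$, we have $T^2v=Av+P(T-T^*)Tv$. Hence
$$T^{2i}\zeta=A^i\zeta+\sum_{j=0}^{i-1}A^jP(T-T^*)T^{2i-2j-1}\zeta .$$
Since $\|S_\alpha A^j\|\le\alpha^j$ for $0\le j\le i$, (A.3) gives $\|S_\alpha\tilde x\|\le C\mathcal E$ for $\alpha\le\eta^2$. Writing $y^\delta=B\tilde x+(y^\delta-B\tilde x)$ and using the spectral theorem, we also have
$$\|x_\alpha-\tilde x\|\le\|S_\alpha\tilde x\|+\frac i{2\sqrt\alpha}\|y^\delta-B\tilde x\|,\qquad D(\alpha)\le\sqrt\alpha\,\|S_\alpha\tilde x\|+\|y^\delta-B\tilde x\| .$$

For $\alpha\ge(\varepsilon+1/\ell)^2$, take $\eta=L\sqrt\alpha$ with $L\ge L_0$. The coefficient of $\delta$ in the resulting bound for $D(\alpha)$ is at most $1+C/L$. Fix $L$ so that this is at most $\tau_1=(1+\sqrt\tau)/2$. Then
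$$\|x^\dagger-x_\alpha\|\le C\Big(\Phi(\sqrt\alpha)+\frac\delta{\sqrt\alpha}\Big),\qquad D(\alpha)\le C\sqrt\alpha\,\Phi(\sqrt\alpha)+\tau_1\delta. \tag{A.4}$$

*The parameter choice.* Let $\sqrt{\alpha_*}=\max\{\varepsilon+1/\ell,\ \delta^{1/(s+1)}\}$. At $\alpha_*$, the first bound in (A.4) has the claimed order.

If $\hat\alpha\le\alpha_*$, then $D(\hat\alpha)\ge\sqrt\tau\,\delta$. Since $\tau_1<\sqrt\tau$, (A.4) gives $\delta/\sqrt{\hat\alpha}\le C\Phi(\sqrt{\hat\alpha})$. The error is therefore at most $C\Phi(\sqrt{\alpha_*})$.

If $\hat\alpha>\alpha_*$, then $D(\alpha)<\sqrt\tau\,\delta$ on $[\alpha_*,\hat\alpha)$. Moreover,
$$\Big\|\frac{dx_\alpha}{d\alpha}\Big\|=i\alpha^{i-1}\|B^*(BB^*+\alpha I)^{-i-1}Ry^\delta\|\le i\alpha^{-3/2}D(\alpha).$$
Integration gives $\|x_{\hat\alpha}-x_{\alpha_*}\|\le2i\sqrt\tau\,\delta/\sqrt{\alpha_*}$, also when $\hat\alpha=\infty$. $\square$

### A.2 Proof of Proposition 4

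We show by induction that all completed levels satisfy
$$\|\hat z_n-z_n\|\le2\eta_n^s. \tag{A.5}$$
For $n\le0$ this holds because $\hat z_n=0$ and $\|z_n\|\le\|y^\delta\|/\eta_n\le2$.

**Lemma A.1.** *There is a constant $C_0\ge2$, depending only on $\nu$, with the following property. Let $j\ge1$ and $\delta\le\eta_j^{s+1}$, and let the vectors $\hat z_n=(\hat x_n,\eta_n\hat\xi_n)$ satisfy (A.5) for $n<j$. Then the vector $z$ of step (a) satisfies $\|z-z_j\|\le C_0\eta_j^s$, and*
$$\|\xi_j-\mathcal I_{k,K}[\hat\xi](\alpha_j)\|\le C_0\max\{\eta_k^{s-1},\eta_j^{s-1}\},\qquad0\le k<j. \tag{A.6}$$
*If (A.5) also holds for $n=j$, then $\|x^\dagger-\mathcal I_{j,K+1}[\hat x](0)\|\le C_0\eta_j^s$.*

*Proof.* Let $q\in\{K,K+1\}$ and $0\le\alpha\le\alpha_k$. By scale invariance, the weights of $\mathcal I_{k,q}[\cdot](\alpha)$ are bounded by $C$. Replacing the computed vectors by the exact ones therefore changes the extrapolated $x$ by at most $C\eta_k^s$ and the extrapolated $\xi$ by at most $C\eta_k^{s-1}$.

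For $t>0$, the interpolation error of $\alpha\mapsto1/(t+\alpha)$ is $\psi(t)/(t+\alpha)$, where
$$0\le\psi(t)=\prod_{k-q<n\le k}\frac{\alpha_n-\alpha}{\alpha_n+t}\le C\min\{1,\alpha_k/t\}^q .$$
At $\alpha=\alpha_j$, the extrapolation errors for $\xi$ and $x$ are thus at most
$$\sup_{t>0}\frac{t^{(s+1)/2}\psi(t)}{t+\alpha_j}+\frac{C\delta}{\eta_j^2}\qquad\text{and}\qquad\sup_{t>0}t^{s/2}\psi(t)+\frac{C\delta}{\eta_j},$$
respectively. For $q=K$, the first supremum is at most $C\eta_k^{s-1}$ if $1\le s\le2K+1$, and at most $C\eta_j^{s-1}$ if $s<1$. For $q=K+1$, the second is at most $C\eta_k^s$. This proves (A.6) and, with $k=j-1$, the bound for $z$.

Finally, take $k=j$, $q=K+1$, and $\alpha=0$. Then $x^\dagger-\mathcal I_{j,K+1}[x](0)$ equals $\psi(T^*T)x^\dagger$ plus a noise term of norm at most $C\delta/\eta_j$. Both are bounded by $C\eta_j^s$. $\square$

*Levels with $\eta_j\ge\lambda$.* Here $\eta_j\ge2\varepsilon$, so (4) gives $\langle\tilde M_jv,v\rangle\ge\frac12\eta_j\|v\|^2$. After step (b), either $\lambda\eta_k^{s-1}\le\eta_j^s$ or $k=j-1$. In both cases, (4) and (A.6) show that $\tilde z=\tilde M_j^{-1}\tilde b$ satisfies
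$$\|\tilde z-z_j\|\le2C_0\varepsilon\max\{\eta_k^{s-1},\eta_j^{s-1}\}\le\eta_j^s .$$
Step (c) reduces $\|z-\tilde z\|$ from at most $(C_0+1)\eta_j^s$ to at most $\eta_j^s$. This proves (A.5) for $n=j$. The level costs at most $C/\eta_j$ products.

*Levels with $\eta_j<\lambda$.* Since $h\varepsilon\le1/4$, Lemma 2 applies as stated in step (d). Put $W=I-YF$. Then $Y$ is invertible, and $Y^{-1}-F=FW(I-W)^{-1}$ has norm at most $1/4$. Hence
$$\|I+hM_j-Y^{-1}\|\le1/2 .$$
Let $v=z-z_j$ and $u=z'-z_j$. The next error is $v^+=v-hM_ju$. From $v-u=hYM_jv$ we obtain
$$v-u-hM_ju=(I+hM_j-Y^{-1})(v-u).$$
Now (2), (4), and $h\eta_j\le1/4$ give
$$\|v^+\|^2\le\|v\|^2-2h\eta_j\|u\|^2-\tfrac34\|v-u\|^2\le(1-h\eta_j)\|v\|^2 .$$
Thus step (d) divides the error by at least $C_0$, which proves (A.5).

Each repetition costs two products with $T^*$ and, since $h\ge1/6$, at most $Ch$ products in all. The level therefore costs at most $C/\eta_j$ products. Because $\eta_j<\lambda$, at most $C(1+\varepsilon/\eta_j)\le C\varepsilon/\eta_j$ of them are with $T^*$.

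*The number of refreshes.* If $s\le1$, the test in step (b) never succeeds. Let $s>1$, and ignore the stopping conditions for the moment. Let $k_0=0$, and let $k_n$ be the value assigned to $k$ at the $n$th refresh. With $\lambda'=2^s\lambda$, the test implies
$$\eta_{k_{n+1}}/\lambda'\le(\eta_{k_n}/\lambda')^\theta .$$
Therefore
$$\eta_{k_n}\le(\lambda')^{1-\theta^n}\le C\varepsilon^{1-\theta^n}. \tag{A.7}$$
For $n\ge m_\varepsilon$ the right-hand side is at most $C\varepsilon$, and then only a bounded number of levels with $\eta_j\ge\lambda$ remain. Hence there are at most $m_\varepsilon+C$ refreshes. Each costs $K$ products with $T^*$.

*Termination.* Let $j$ be the last completed level, and put $n=\lfloor m/K\rfloor$. The error is at most $C_0\eta_j^s$, by Lemma A.1 if $j\ge1$ and trivially if $j=0$. Level $j+1$ was omitted for one of four reasons.

- If $\delta>\eta_{j+1}^{s+1}$, then $\eta_j\le2\delta^{1/(s+1)}$.
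- If the budget $\ell$ would be exceeded, summing the costs gives $\ell\le C/\eta_j$.
- If the budget $m$ would be exceeded by a refresh, then $j=k_{n+1}$ and $n\le m_\varepsilon+C$. By (A.7), $\eta_j\le C\omega_n$.
- If the budget $m$ would be exceeded in step (d), then $1\le C\varepsilon/\eta_j$ and $Kn\le m\le Km_\varepsilon+C\varepsilon/\eta_j$. Again $\eta_j\le C\omega_n$.

Each case gives the asserted bound. $\square$

### A.3 Reduction to Krylov subspaces

The following lemma adapts the block Krylov reduction of [5], which is also used in [6], to two kinds of products. For deterministic methods, rotation arguments of this kind go back to [14].

**Lemma A.2.** *Let $(T_0,x_0,y_0)$ satisfy Assumptions 1 on $\mathbb R^d$. Let $\mathcal W$ be the span of all vectors obtained from $y_0$ by at most $\ell$ successive multiplications with $T_0$ or $T_0^*$, at most $m$ of them with $T_0^*$. If $\dim\mathcal X\ge2d^2(\ell+1)$, then*
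$$E_{\ell,m}\ge\tfrac12\operatorname{dist}(x_0,\mathcal W).$$

*Proof.* A method on $\mathcal X$ yields one on any finite-dimensional subspace, by extending the operator by zero and projecting the output. We may therefore take $\mathcal X=\mathbb R^{d\times d'}$ with the Frobenius norm, where $d'=2d(\ell+1)$. Let $\bar T$ denote left multiplication by $T_0$. Let $U$ be a uniformly distributed orthogonal transformation of $\mathcal X$, and put
$$T=U\bar TU^*,\qquad x^\dagger=U(x_0e_1^*),\qquad y^\delta=U(y_0e_1^*).$$
Every such triple satisfies Assumptions 1. By conditioning on the random numbers of the method, it suffices to bound the mean error of a deterministic method.

Let $q_1,\dots,q_\ell$ be the vectors it multiplies, padded with zero vectors if necessary, and let $q_{\ell+1}=\hat x$. Let $\mathcal Z_j$ be spanned by $y^\delta$, by $q_1,\dots,q_j$, and by the first $j$ results.

We reveal $U$ gradually, starting with $U(y_0e_1^*)$. At step $j$ we reveal $U^*q_j$. If $j\le\ell$, we then reveal the image under $U$ of $\bar TU^*q_j$ or $\bar T^*U^*q_j$, which is the result of the product. Each time, $U$ or $U^*$ is evaluated at a vector determined by what has already been revealed. Conditionally, $U$ therefore remains uniform among the orthogonal maps with the revealed values.

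In particular, $U^*$ maps the component of $q_j$ orthogonal to $\mathcal Z_{j-1}$ to a uniformly distributed direction in $(U^*\mathcal Z_{j-1})^\perp$. We may generate this direction by projecting a standard Gaussian matrix $G_j$ that is independent of the past. We draw such a matrix at every step, whether or not it is needed. Then
$$U^*q_j\in U^*\mathcal Z_{j-1}+\mathbb RG_j,\qquad1\le j\le\ell+1 .$$

Let $g$ be the projection of $e_1\in\mathbb R^{d'}$ onto the orthogonal complement of all rows of $G_1,\dots,G_{\ell+1}$. These are $d'/2$ independent Gaussian rows, so $\mathbb E\|g\|^2=1/2$. The map $\Pi v=(U^*v)g$ from $\mathcal X$ to $\mathbb R^d$ has norm at most one and satisfies
$$\Pi T=T_0\Pi,\qquad\Pi T^*=T_0^*\Pi,\qquad\Pi y^\delta=\|g\|^2y_0,\qquad\Pi x^\dagger=\|g\|^2x_0 .$$
Since $G_jg=0$, we have $\Pi q_j\in\Pi\mathcal Z_{j-1}$. Induction gives $\Pi\hat x\in\mathcal W$. Hence $\|x^\dagger-\hat x\|\ge\|g\|^2\operatorname{dist}(x_0,\mathcal W)$, and we take expectations. $\square$

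### A.4 Proof of Proposition 5

We apply Lemma A.2 to three problems, each of order $d\le2(\ell+1)$.

*The noise term.* Take $d=1$, $T_0=\delta^{1/(s+1)}$, $x_0=T_0^s$, and $y_0=0$. Then $\mathcal W=\{0\}$, and the distance is $\delta^{s/(s+1)}$.

*The term $\ell^{-s}$.* For $1\le j\le n$, let
$$\chi_j=\sin\frac{(2j-1)\pi}{4n}\ge\frac j{2n},\qquad\beta_j=\Big(2\sum_{k\ge1}k^{-1-s}\Big)^{-1/2}\chi_j^s\,j^{-(1+s)/2}.$$
The numbers $\pm\chi_j$ are the zeros of the Chebyshev polynomial of degree $2n$. This polynomial has modulus one at the origin, and its derivative has modulus at least $2n$ at each zero. Hence the values $\lambda_j$ at $0$ of the Lagrange basis polynomials for $\chi_1^2,\dots,\chi_n^2$ satisfy $|\lambda_j|\le1/(n\chi_j)\le2/j$. Consequently,
$$\sum_j\beta_j^2\chi_j^{-2s}\le\frac12,\qquad\sum_j\lambda_j^2\beta_j^{-2}\le Cn^{2s}. \tag{A.8}$$

Take $n=\ell+1$. Let $T_0$ be diagonal with entries $\pm\chi_j$, let $x_0$ have the entry $\beta_j$ at both $\pm\chi_j$, and let $y_0=T_0x_0$. Every element of $x_0-\mathcal W$ has the form $r(T_0)x_0$ with $r(0)=1$ and $\deg r\le\ell+1$. Write the even part of $r$ as $Q(z^2)$, so that $\deg Q<n$. By (A.8) and the Cauchy-Schwarz inequality,
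$$1=\sum_j\lambda_jQ(\chi_j^2)\le Cn^s\|r(T_0)x_0\| .$$
The distance is therefore at least $c\,\ell^{-s}$.

*The term $\omega_m^s$: choice of the spectrum.* Put $\varepsilon_0=\varepsilon/12$. If $s>1$, let $J_*$ be the smallest integer $k\ge0$ with $\theta^k\log(1/\varepsilon_0)<s\log4$. If $s\le1$, let $J_*=0$. Set
$$J=\min\{m+1,J_*\},\qquad n=m+1-J .$$
For $0\le k\le J$, with $\theta^0=1$, define
$$g_k=\varepsilon_0^{1-\theta^k},\qquad\sigma_k=g_k/2,\qquad t_k=\sigma_k^2,\qquad c_k=2^{k-J}g_k^s .$$
For $k<J$ we have $g_{k+1}^s=\varepsilon_0g_k^{s-1}$, $g_k\ge4\varepsilon_0$, and $g_{k+1}\le g_k/4$. Hence
$$\sigma_kc_{k+1}=\varepsilon_0c_k,\qquad\sigma_k\ge2\varepsilon_0,\qquad\sigma_{k+1}\le\sigma_k/2,\qquad c_{k+1}\le c_k/2. \tag{A.9}$$
We will also use
$$|t_k-t_{k'}|\ge(1-4^{-|k-k'|})\max\{t_k,t_{k'}\},\qquad\prod_{k\ge1}(1-4^{-k})\ge\frac23. \tag{A.10}$$

With $\chi_j$ and $\beta_j$ defined for the present value of $n$, let
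$$\begin{aligned}\Sigma&=\operatorname{diag}[\sigma_0,\dots,\sigma_{J-1},\ \varepsilon_0\chi_1,\dots,\varepsilon_0\chi_n,\ 0],\\f&=[c_0,\dots,c_{J-1},\ \varepsilon_0^s\beta_1,\dots,\varepsilon_0^s\beta_n,\ c_J/\sqrt2\,]^* .\end{aligned}$$
Either of the first two groups may be empty. Let $x$ equal $f$ with its last entry replaced by zero. Since $c_k/\sigma_k^s=2^{s+k-J}$, (A.8) shows that $x=\Sigma^sw$ with $\|w\|\le C$. Since $c_J\ge\varepsilon_0^s$, the last $n+1$ entries of $f$ have norm at most $c_J$.

*The bidiagonal matrix.* The $m+2$ diagonal entries of $\Sigma$ are distinct, and $f$ has no zero entry. Orthonormalizing $f,\Sigma^2f,\dots,\Sigma^{2m+2}f$ therefore gives an orthogonal matrix $V=[v_0,\dots,v_{m+1}]$. Let $T_0$ be the triangular factor, with nonnegative diagonal, in a QR factorization of $\Sigma V$.

The first $m+1$ columns of $\Sigma V$ are independent, and $T_0^*T_0=V^*\Sigma^2V$ is tridiagonal. Hence $T_0$ is upper bidiagonal. Denote its diagonal entries by $a_j$ and its superdiagonal entries by $b_j$, starting from $j=0$.

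Let $\pi_j$ and $\pi_j'$ be the minima of $\|Q(\Sigma^2)f\|$ and $\|\Sigma Q(\Sigma^2)f\|$, respectively, over monic polynomials $Q$ of degree $j$. The two orthogonalizations give $a_j=\pi_j'/\pi_j$ and $a_jb_j=\pi_{j+1}/\pi_j$. Thus
$$b_j=\pi_{j+1}/\pi_j',\qquad0\le j\le m .$$

*Near-symmetry.* First let $j<J$. The polynomial with zeros $t_0,\dots,t_j$ gives
$$\pi_{j+1}\le2c_{j+1}t_0\cdots t_j .$$
Let $Q$ attain $\pi_j'$. Its divided difference at $t_0,\dots,t_j$ equals one, and $|Q(t_k)|\le\pi_j'/(\sigma_kc_k)$. By (A.9) and (A.10),
$$1\le\sum_{k\le j}\frac{|Q(t_k)|}{\prod_{k'\le j,\,k'\ne k}|t_k-t_{k'}|}\le\frac94\sum_{k\le j}\frac{4^{k-j}\pi_j'}{\sigma_jc_j\,t_0\cdots t_{j-1}}\le\frac{3\pi_j'}{\sigma_jc_j\,t_0\cdots t_{j-1}} .$$
Therefore $b_j\le6\sigma_jc_{j+1}/c_j=6\varepsilon_0$.

Now let $j\ge J$, and let $L_k$, $k<J$, be the Lagrange basis for $t_0,\dots,t_{J-1}$. By (A.10), $|L_k|\le9/4$ on $[0,\varepsilon_0^2]$. The vector $v_{j+1}$ is orthogonal to $L_k(\Sigma^2)f$, so its $k$th entry has modulus at most $\frac94c_J/c_k$. Since $\sigma_kc_J/c_k\le2^{k+1-J}\varepsilon_0$, we obtain
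$$b_j^2\le\|\Sigma v_{j+1}\|^2\le\Big(1+\frac{81}{16}\cdot\frac43\Big)\varepsilon_0^2<9\varepsilon_0^2 .$$
It follows that $\|T_0-T_0^*\|\le2\max_jb_j\le\varepsilon$. Also, $\|T_0\|=\|\Sigma\|\le1$.

*The distance.* Put $x_0=V^*x$ and $y_0=T_0x_0$. After both vectors are divided by a constant depending only on $\nu$, the triple $(T_0,x_0,y_0)$ satisfies Assumptions 1.

Since $\Sigma x=\Sigma f$, the vector $y_0=T_0V^*f$ is a multiple of the first coordinate vector. As $T_0$ is upper bidiagonal, every element of $\mathcal W$ is supported on the first $m+1$ coordinates. Hence
$$\operatorname{dist}(x_0,\mathcal W)\ge\Delta:=\min_{\deg Q\le m}\|x-Q(\Sigma^2)f\| .$$

Let $t$ run through the $m+1$ positive eigenvalues of $\Sigma^2$. Let $x^{(t)}$ be the corresponding entry of $x$, and let $\mu_t$ be the value at $0$ of the corresponding Lagrange basis polynomial. For $\deg Q\le m$,
$$1=Q(0)+\sum_t\mu_t(1-Q(t)).$$
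The Cauchy-Schwarz inequality gives
$$\Delta^{-2}\le2c_J^{-2}+\sum_t\big(\mu_t/x^{(t)}\big)^2 .$$
By (A.9) and (A.10), $|\mu_t|\le9/4$ for $t=t_k$, and $|\mu_t|\le\frac32|\lambda_j|$ for $t=\varepsilon_0^2\chi_j^2$. With (A.8), this yields
$$\Delta^{-2}\le C\big(c_J^{-2}+(n/\varepsilon_0)^{2s}\big).$$

If $n=0$, then $\Delta\ge c\,g_{m+1}^s\ge c\,\omega_m^s$.

If $n\ge1$, then $J=J_*\le m$ and $\Delta\ge c(\varepsilon/n)^s$. For $s\le1$ we have $\varepsilon/n=\omega_m$. For $s>1$, the definition of $J_*$ gives $\varepsilon^{-\theta^{m+1}}\le4^s$. It also gives $J_*\ge m_\varepsilon-C$, because $\log(1/\varepsilon_0)\ge\theta^{-m_\varepsilon}$. Hence $n\le C(1+\max\{0,m-m_\varepsilon\})$, and $\varepsilon/n\ge c\,\omega_m$.

In all cases $\Delta\ge c\,\omega_m^s$. The largest of the three lower bounds is at least one third of their sum, which completes the proof. $\square$

## References

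1. D. Bianchi, M. Donatelli, D. Furchì, and L. Reichel. Convergence analysis and parameter estimation for the iterated Arnoldi-Tikhonov method. *Numer. Math.* 157 (2025), 749–779.
2. D. Bianchi, M. Donatelli, D. Furchì, and L. Reichel. The iterated Golub-Kahan-Tikhonov method. *BIT Numer. Math.* 66 (2026), article 18. arXiv:2507.12307.
3. N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. Operator learning without the adjoint. arXiv:2401.17739.
4. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.
5. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71 (2024).
6. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
7. M. Donatelli, D. Martin, and L. Reichel. Arnoldi methods for image deblurring with anti-reflective boundary conditions. *Appl. Math. Comput.* 253 (2015), 135–150.
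8. H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems.* Kluwer, Dordrecht, 1996.
9. H. Gfrerer. An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. *Math. Comp.* 49 (1987), 507–522.
10. D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.
11. U. Hämarik, R. Palm, and T. Raus. Use of extrapolation in regularization methods. *J. Inverse Ill-Posed Probl.* 15 (2007), 277–294.
12. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody* 12 (1976), 747–756.
13. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *Adv. Neural Inf. Process. Syst.* 35 (2022).
14. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992), 153–175.
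15. R. Ramlau and L. Reichel. Error estimates for Arnoldi-Tikhonov regularization for ill-posed operator equations. *Inverse Problems* 35 (2019), 055002.
16. T. Raus. On the discrepancy principle for ill-posed problems with non-selfadjoint operators (in Russian). *Acta Comment. Univ. Tartuensis* 715 (1985), 12–20.
17. M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7 (1999), 323–345.
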